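# Sharp Convergence Rates for Kinetic Langevin Dynamics with State-Dependent Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that kinetic Langevin dynamics with friction $2\sqrt{\operatorname{Hess}V}$ converges in $\chi^2$-divergence like $t^2e^{-2\sqrt\alpha t}$, or faster, for every $\alpha$-strongly convex potential with locally Lipschitz Hessian. The exponent and the leading term of the prefactor are optimal. This improves the rate $\sqrt\alpha/2-O(\alpha^{-1/2}\kappa^2\gamma^2d)$ of Lim and Tao, and removes its dependence on the dimension, the condition number and the third derivatives. We also compute the actual rates for weakly anharmonic potentials. In one dimension, the square-root friction is strictly slower than the best constant friction, while a multiple of the Hessian itself is strictly faster than every constant friction.

## 1. Introduction

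Let $V$ be a potential on $\mathbb R^d$, and let $\Gamma(q)$ be a symmetric positive definite friction matrix. The kinetic Langevin dynamics
$$
dq_t=p_t\,dt,\qquad dp_t=-\nabla V(q_t)\,dt-\Gamma(q_t)p_t\,dt+\sqrt{2\Gamma(q_t)}\,dW_t \tag{1}
$$
preserves the Gibbs distribution $\pi\propto e^{-V(q)-|p|^2/2}$. The friction can therefore be chosen to speed up the convergence of the law $\rho_t$ to $\pi$. We measure this convergence by $\chi^2(\rho_t\|\pi)=\int(\rho_t/\pi-1)^2d\pi$.

Tao, Owhadi and Marsden [TOM] proposed the locally critical damping $\Gamma=2\sqrt{\operatorname{Hess}V}$. Lim and Tao [LT, Theorem 1] analyzed it under the assumptions $\alpha I\preceq\operatorname{Hess}V\preceq\beta I$ and $\|\partial_{q_i}\sqrt{\operatorname{Hess}V}\|_2\le\gamma$. They obtained the rate
$$
\tfrac12\sqrt\alpha-O(\alpha^{-1/2}\kappa^2\gamma^2d),\qquad \kappa=\beta/\alpha,
$$
and, for quadratic potentials, every rate below $2\sqrt\alpha$.

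Two questions remain. Does the Gaussian rate hold far from quadratic potentials? Is a state-dependent friction actually faster than all constant ones? We answer the first in general and the second for weakly anharmonic potentials.

### 1.1. Main Results

**Theorem 1.** *Let $V\in C^2(\mathbb R^d)$ and let $\Gamma$ be locally Lipschitz. Suppose that, for some $\sigma>0$ and all $q$,*
$$
2\sigma I\preceq\Gamma(q)\preceq\sigma I+\sigma^{-1}\operatorname{Hess}V(q). \tag{2}
$$
*If $\chi^2(\rho_0\|\pi)<\infty$, then the solution of (1) does not explode, and*
$$
\chi^2(\rho_t\|\pi)\le(5+2\sigma t)^2e^{-2\sigma t}\chi^2(\rho_0\|\pi),\qquad t\ge0. \tag{3}
$$
*In particular, (3) holds with $\sigma=\sqrt\alpha$ when $\operatorname{Hess}V\succeq\alpha I$ is locally Lipschitz and $\Gamma=2\sqrt{\operatorname{Hess}V}$. For this friction and $V=\alpha|q|^2/2$,*
$$
\sup_{\rho_0}\frac{\chi^2(\rho_t\|\pi)}{\chi^2(\rho_0\|\pi)}=\big(\sigma t+\sqrt{1+\sigma^2t^2}\big)^2e^{-2\sigma t}. \tag{4}
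$$

Thus the worst case over this class of potentials is $(4+o(1))\alpha t^2e^{-2\sqrt\alpha t}$ as $t\to\infty$. The friction and the Hessian may be unbounded, and they need not commute.

Condition (2) covers other choices as well. With $\sigma=\sqrt\alpha$, it holds for $\Gamma=2\sqrt{M(q)}$ whenever $\alpha I\preceq M(q)\preceq\operatorname{Hess}V(q)$, so a lower approximation of the Hessian suffices. For $\Gamma=s\sqrt{\operatorname{Hess}V}$ with $s>0$, it holds with the Gaussian value $2\sigma=\sqrt\alpha\operatorname{Re}(s-\sqrt{s^2-4})$.

To compare frictions, define the *actual rate* $\Lambda(V,\Gamma)$ as the supremum of those $c$ for which some $C$ satisfies $\chi^2(\rho_t\|\pi)\le Ce^{-ct}\chi^2(\rho_0\|\pi)$ for all $\rho_0$ and $t$. Consider
$$
V_\varepsilon(q)=q^2/2+\varepsilon U(q),\qquad q\in\mathbb R,
$$
where $U$ is smooth, $U'$ and $U''$ are bounded, and $U'$ is not constant. Expand $U'=\sum b_nH_n$ in the orthonormal Hermite polynomials of the standard Gaussian. Let $\omega=\omega(\varepsilon)=\operatorname{Var}_\pi(q)^{-1/2}$, and for $n\ge2$ put
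$$
\mu_n=\int_0^\infty(1+t)^ne^{-(n-1)t}dt,\qquad \nu_n=\int_0^\infty t(1+t)^ne^{-(n-1)t}dt .
$$

**Theorem 2.** *The following hold as $\varepsilon\downarrow0$, with all sums taken over $n\ge2$.*

*(a) There are numbers $s_\varepsilon\to2$ such that*
$$
\begin{aligned}
\Lambda\big(V_\varepsilon,2\sqrt{V_\varepsilon''}\big)&=2\omega+\varepsilon^2\sum(1-n/4)\,b_n^2+o(\varepsilon^2),\\
\sup_{s>0}\Lambda(V_\varepsilon,s)&=2\omega+\varepsilon^2\sum\nu_n\,b_n^2+o(\varepsilon^2),\\
\Lambda(V_\varepsilon,s_\varepsilon V_\varepsilon'')&=2\omega+\varepsilon^2\sum(\nu_n+4\mu_n+4)\,b_n^2+o(\varepsilon^2).
\end{aligned}
$$
*For small $\varepsilon$, each of these rates is strictly larger than the preceding one.*

*(b) Let $d\ge2$ and $V=V_\varepsilon(q_1)+\frac12\sum_{i=2}^dv_i^2q_i^2$, with fixed $v_i>1$. Then*
$$
\Lambda\big(V,2\sqrt{\operatorname{Hess}V}\big)-\sup_{s>0}\Lambda(V,sI)=\varepsilon^2\sum(\mu_n+1-n/4)\,b_n^2+o(\varepsilon^2).
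$$
*For $U'=\sin(aq)$, the sum is positive for small $a>0$ and negative for large $a$.*

Section 2 fixes notation and collects standard facts. Theorem 1 is proved in Section 3, and Theorem 2 in Section 4.

### 1.2. Related Work

For constant scalar friction and convex $V$ with Poincaré constant $m$, Cao, Lu and Wang [CLW] proved an $L^2$ rate of order $\sqrt m$. Fan, Li and Lu [FLL] recovered it with explicit constants by the method of Dolbeault, Mouhot and Schmeiser [DMS]. Lu [Lu] proved the entropy analogue.

For position-dependent friction, Blassel [Bl] gives $L^2$ hypocoercive estimates when the friction and its derivatives are bounded. Leimkuhler and Whalley [LW] develop samplers with such frictions. The closest result to ours is [LT], whose Lyapunov function involves $\nabla_q(\rho_t/\pi)$ and therefore produces derivatives of $\Gamma$. Our argument never differentiates $\Gamma$.

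Several of our ingredients come from earlier work.

- Our Lyapunov function is modeled on the classical energy of a damped wave equation after multiplication by $e^{\sigma t}$.
- It is expressed through momentum reversal, whose spectral consequences were exploited by Hérau, Hitrik and Sjöstrand [HHS].
- The auxiliary Poisson equation and its second-derivative estimate are standard in hypocoercivity [DMS, CLW, FLL].
- The two-mode reduction in Section 4 is in the spirit of Mori's projection method [Mo].

For the wave equation, Freitas [Fr] found variable dampings that outperform all constant ones. Theorem 2(a) is a kinetic counterpart.

### 1.3. Comparison with previous results

| Source | Friction | Exponent in $\chi^2$ | Hypotheses |
|---|---|---|---|
| [CLW] | of order $\sqrt m\,I$ | $c\sqrt m$ | convexity, Poincaré inequality, regularity |
| [FLL] | $\sqrt{6m}\,I$ | $\sqrt m/(2+\sqrt2+\sqrt6)$ | convexity, Poincaré inequality |
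| [LT] | $2\sqrt{\operatorname{Hess}V}$ | $\frac12\sqrt\alpha-O(\alpha^{-1/2}\kappa^2\gamma^2d)$ | bounds $\alpha,\beta,\gamma$ |
| Theorem 1 | $2\sqrt{\operatorname{Hess}V}$ | $2\sqrt\alpha$ (sharp) | bound $\alpha$ |

The first two rows concern a different dynamics. They are not superseded, because $m$ can be much larger than $\alpha$. Theorem 1 implies both assertions of [LT, Theorem 1], and it requires no derivative of the initial density.

For non-quadratic potentials, [LT, Section 4] compares two lower bounds on convergence rates. Theorem 2 compares the rates themselves and shows that their order can be the opposite one. The gains in Theorem 2 are of order $\varepsilon^2$, and we claim no such comparison far from quadratic potentials.

## 2. Preliminaries

**Notation.** The symbols $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\pi$, and $L_0^2$ is the mean-zero subspace of $L^2(\pi)$. Let $Ju(q,p)=u(q,-p)$, and let $u_e$ and $u_o$ be the even and odd parts of $u$ in $p$. We write $\Pi_0$ for averaging over $p$, and $\Pi_1$ for the orthogonal projection onto the closure of $\{p\cdot\nabla\psi(q):\psi\in C_c^\infty\}$.

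The semigroup of (1) is $P_t$. Its generator and dissipation form are
$$
L=T-\nabla_p^*\Gamma\nabla_p,\qquad T=p\cdot\nabla_q-\nabla V\cdot\nabla_p,\qquad S(u,v)=\mathbb E[\nabla_pu\cdot\Gamma\nabla_pv].
$$
We abbreviate $S(u,u)$ to $S(u)$, and likewise for other forms. Components of different Hermite degree in $p$ are orthogonal for $S$. A component $u$ of degree $n$ satisfies $\|\nabla_pu\|^2=n\|u\|^2$.

We have $\rho_t/\pi=P_t^*(\rho_0/\pi)$, and every bounded mean-zero function is a multiple of some $\rho_0/\pi-1$. Hence
$$
\sup_{\rho_0}\frac{\chi^2(\rho_t\|\pi)}{\chi^2(\rho_0\|\pi)}=\|P_t\|_{L_0^2\to L_0^2}^2. \tag{5}
$$
For a product of independent systems, this norm is the maximum of the norms of the factors. The rate $\Lambda$ is then the minimum of their rates.

Call $(V,\Gamma)$ *regular* if both are smooth, and $\operatorname{Hess}V$ and $\Gamma$ are bounded and uniformly positive definite. In that case (1) has coefficients of linear growth, and $P_t$ is a strongly continuous contraction semigroup on $L^2(\pi)$.

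**Lemma 3.** *For a regular pair, $C_c^\infty$ is a core for $L$, and $L^*=JLJ$. Every $u\in D(L)$ has $\nabla_pu\in L^2$ and $\langle Lu,u\rangle=-S(u)$. The range of $L$ is dense in $L^2_0$.*

*Proof.* We use the usual cutoff argument (compare [HN, Section 5.2]). Suppose $u\perp(1-L)C_c^\infty$. Then $u+Tu+\nabla_p^*\Gamma\nabla_pu=0$, so $u$ is smooth by Hörmander's theorem. Fix a cutoff $\chi$ equal to one near the origin, and let $\chi_n=\chi(\cdot/n)$. Testing with $\chi_n^2u$ gives
$$
\|\chi_nu\|^2+S(\chi_nu)=\mathbb E\big[u^2(\chi_nT\chi_n+\nabla_p\chi_n\cdot\Gamma\nabla_p\chi_n)\big].
$$
The factor multiplying $u^2$ is uniformly bounded and tends to zero pointwise. So $u=0$, and $C_c^\infty$ is a core. The two identities hold on this core and extend by closure.

Finally, $Lu=0$ gives $S(u)=0$, then $u=u(q)$, and then $p\cdot\nabla u=0$. Thus $\ker L^*=J\ker L$ consists of the constants. ∎

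By the same cutoff, a smooth function belongs to $D(L)$ if it and the derivatives occurring in $L$ grow at most polynomially. We also use two standard results.

**Proposition 4** ([BGL, Sections 3.2 and 4.8]). *Let $V$ be smooth and strongly convex. Then $\Delta_V=\Delta-\nabla V\cdot\nabla$ is essentially self-adjoint on $C_c^\infty\subset L^2(e^{-V})$, and its closure is invertible on mean-zero functions. For $\phi\in C_c^\infty$,*
$$
\|\Delta_V\phi\|^2=\mathbb E|\operatorname{Hess}\phi|_F^2+\mathbb E[\nabla\phi\cdot\operatorname{Hess}V\,\nabla\phi].
$$

**Proposition 5** (Gearhart–Prüss, [EN, Theorem V.1.11]). *A strongly continuous semigroup on a Hilbert space decays exponentially in norm if the resolvent of its generator exists and is uniformly bounded on the open right half-plane.*

Let $\pi_0$ be the standard Gaussian on $\mathbb R^2$, and let $G_s$ be the generator for $V=q^2/2$ and $\Gamma=s$. On $\operatorname{span}\{q,p\}$ it has the matrix $\left(\begin{smallmatrix}0&-1\\1&-s\end{smallmatrix}\right)$. By Mehler's formula, $e^{tG_s}$ acts on the $n$th Wiener chaos as the $n$th symmetric tensor power of its action on the first. Therefore
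$$
\Lambda(q^2/2,s)=\operatorname{Re}\big(s-\sqrt{s^2-4}\big),\qquad \|e^{tG_2}\|_{L^2_0\to L^2_0}=\big(t+\sqrt{1+t^2}\big)e^{-t}, \tag{6}
$$
$$
\langle H_m(q),e^{tG_2}H_n(q)\rangle_{\pi_0}=\delta_{mn}(1+t)^ne^{-nt}. \tag{7}
$$

Lastly, $(\sigma q_{t/\sigma},p_{t/\sigma})$ solves (1) with potential $V(\cdot/\sigma)$ and friction $\sigma^{-1}\Gamma(\cdot/\sigma)$. This rescaling preserves $\chi^2$ and reduces Theorem 1 to the case $\sigma=1$.

## 3. Friction Controlled by the Hessian

Pairs are regular in this section until the final approximation step. For $g\in D(L)$, define the Lyapunov function
$$
\mathcal E_\sigma(g)=\|h\|^2-\sigma\langle Jg,h\rangle,\qquad h=(L+\sigma)g .
$$
We will use it to control $f=Lg$. The lower bound in (2) makes it decrease, and adding the upper bound makes it nonnegative.

**Lemma 6.** *If $\Gamma\succeq2\sigma I$, then $t\mapsto\mathcal E_\sigma(e^{\sigma t}P_tg)$ is nonincreasing.*

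*Proof.* By continuity in the graph norm, we may take $g\in D(L^2)$. Along $e^{\sigma t}P_tg$ we have $\dot g=h$ and $\dot h=(L+\sigma)h$. Since $J(L+\sigma)$ is symmetric,
$$
\frac{d}{dt}\mathcal E_\sigma=2\sigma\|h\|^2-2S(h)-2\sigma\langle Jh,h\rangle=4\sigma\|h_o\|^2-2S(h).
$$
This is nonpositive because $S(h)\ge2\sigma\|\nabla_ph\|^2\ge2\sigma\|h_o\|^2$. ∎

For $g\in D(L)$ and $f=Lg$, we use the orthogonal decompositions
$$
g=g_0+k+w+r,\qquad f=f_0+f_*+f_o,
$$
where
$$
g_0=\Pi_0g,\quad k=g_e-g_0,\quad w=\Pi_1g,\quad r=g_o-w,\quad f_0=\Pi_0f,\quad f_*=f_e-f_0 .
$$
For constant scalar friction, $S(w,r)=0$. For a general friction this cross term has no sign, and it is the main obstacle. Identity (9) below eliminates it.

**Lemma 7.** *Let $\Delta_V\phi=f_0$ and $Q=\sum_{i,j}(p_ip_j-\delta_{ij})\partial_{ij}\phi$. Then $w=p\cdot\nabla\phi$, and*
$$
\|f_0\|^2=\tfrac12\|Q\|^2+\mathbb E[\nabla\phi\cdot\operatorname{Hess}V\,\nabla\phi], \tag{8}
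$$
$$
\langle f_o,r\rangle+S(w,r)+S(r)+S(k)=\langle Q-f_*,k\rangle . \tag{9}
$$

*Proof.* The function $\phi$ exists because $f_0$ has mean zero. For $\psi\in C_c^\infty(\mathbb R^d)$,
$$
\langle g,p\cdot\nabla\psi\rangle=-\langle g,L^*\psi\rangle=-\langle f_0,\psi\rangle=\langle p\cdot\nabla\phi,p\cdot\nabla\psi\rangle .
$$
Approximate $\phi$ by functions in $C_c^\infty$ in the graph norm of $\Delta_V$. By Proposition 4, their gradients and Hessians converge in $L^2$. Hence $w=p\cdot\nabla\phi$. Identity (8) also follows, since $\|Q\|^2=2\mathbb E|\operatorname{Hess}\phi|_F^2$.

The same approximation shows that $w\in D(L^*)$ and $L^*w=-f_0-Q-p\cdot\Gamma\nabla\phi$. Consequently
$$
\langle f,g_0+w\rangle=-\langle Q,k\rangle-S(g,w).
$$
Subtracting this from $\langle f,g\rangle=-S(g)$ gives (9). ∎

**Proposition 8.** *Assume (2) with $\sigma=1$. Put $\mathcal E=\mathcal E_1(g)$ and $\xi=f_o+w+2r$. Then*
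$$
\|\xi\|^2\le\mathcal E,\qquad \mathcal E+4\|r\|^2\le2\|f\|^2,\qquad \|w\|\le\|f\|. \tag{10}
$$

*Proof.* Because $\Gamma\succeq2I$, the form $\mathcal C(u,v)=S(u,v)-2\langle u,v\rangle$ is nonnegative on odd functions. Also $S(k)\ge4\|k\|^2$, since $k$ contains only Hermite degrees at least two. The upper bound in (2) gives
$$
K:=\mathbb E[\nabla\phi\cdot(\operatorname{Hess}V+I-\Gamma)\nabla\phi]\ge0 .
$$
In this notation, (8) and (9) read
$$
\|f_0\|^2=\tfrac12\|Q\|^2+\|w\|^2+\mathcal C(w)+K, \tag{11}
$$
$$
\langle f_o,r\rangle+\mathcal C(w,r)=\langle Q-f_*,k\rangle-S(k)-\mathcal C(r)-2\|r\|^2 . \tag{12}
$$
The third claim follows from (11).

Expanding the definition of $\mathcal E$ and using $\langle f,g\rangle=-S(g)$, we get
$$
\begin{aligned}
\mathcal E&=\|f\|^2+2\langle f_o,g_o\rangle+2\|g_o\|^2-S(g)\\
&=\|f\|^2+2\langle f_o,w\rangle+2\langle f_o,r\rangle-\mathcal C(w)-2\mathcal C(w,r)-\mathcal C(r)-S(k).
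\end{aligned}\tag{13}
$$
Eliminate $\|f_0\|^2$ by (11) and $\mathcal C(w,r)$ by (12). Completing squares yields
$$
\mathcal E=\|\xi\|^2+K+\mathcal C(r)+\tfrac12\|Q-2k\|^2+\|f_*+k\|^2+\big(S(k)-3\|k\|^2\big).
$$
Every term is nonnegative, which proves the first claim.

For the second claim, use (12) to eliminate $\langle f_o,r\rangle$ from (13) instead:
$$
\begin{aligned}
\mathcal E+4\|r\|^2={}&\|f\|^2+2\langle f_o,w\rangle+\big[2\langle Q-f_*,k\rangle-3S(k)\big]\\
&-\big[\mathcal C(w)+4\mathcal C(w,r)+3\mathcal C(r)\big].
\end{aligned}
$$
The first bracket is at most $\frac1{12}\|Q-f_*\|^2\le\frac16\|Q\|^2+\frac16\|f_*\|^2$. The second bracket is at least $-\frac13\mathcal C(w)$. Therefore
$$
\mathcal E+4\|r\|^2\le\|f\|^2+\|f_o\|^2+\tfrac16\|f_*\|^2+\big(\|w\|^2+\tfrac16\|Q\|^2+\tfrac13\mathcal C(w)\big).
$$
By (11), the last parenthesis is at most $\|f_0\|^2$. ∎

The function $\mathcal E$ need not dominate $\|f\|^2$, as it degenerates for the critically damped Gaussian. We recover the missing part by integration in time.

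**Theorem 9.** *If a regular pair satisfies (2) with $\sigma=1$, then $\|P_t\|_{L_0^2\to L_0^2}\le(5+2t)e^{-t}$.*

*Proof.* By Lemma 3, it suffices to treat initial data $f(0)=Lg(0)$ with $g(0)\in D(L^2)$ and $\|f(0)\|=1$. Apply the preceding notation to $g(t)=e^tP_tg(0)$. Put $z=g_o=w+r$ and $h=\dot g=f+g$, so that $\dot z=h_o=\xi-r$.

Lemma 6 and (10) give
$$
\|\xi(t)\|^2\le\mathcal E(t)\le2,\qquad \|z(0)\|^2\le\tfrac32 .
$$
Since $\frac12\frac d{dt}\|z\|^2=\langle z,\xi\rangle-\|r\|^2\le\sqrt2\,\|z\|$, we obtain
$$
\|z(t)\|\le\sqrt{3/2}+\sqrt2\,t. \tag{14}
$$

Next let $Y=\mathcal E-\langle Jg,f\rangle+4\|r\|^2$. We have $-\langle Jg,f\rangle=S(g)+2\langle f_o,z\rangle$ and $f_o=\xi-z-r$. Combined with (13), these give
$$
Y=\|f\|^2+4\langle\xi,z\rangle-2\|z\|^2. \tag{15}
$$
In particular, $Y(0)\le1+2\|\xi(0)\|^2\le5$. By the symmetry of $JL$,
$$
\frac d{dt}\langle Jg,f\rangle=2\langle Jh,h-g\rangle=2\mathcal E-4\|h_o\|^2 .
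$$
Using $\dot{\mathcal E}\le0$, we conclude that
$$
\dot Y\le-2\mathcal E+4\|\xi-r\|^2+8\langle r,\xi-r\rangle=-2\mathcal E+4\|\xi\|^2-4\|r\|^2\le2\mathcal E\le4 .
$$
So $Y(t)\le5+4t$. By (14) and (15),
$$
\begin{aligned}
\|f(t)\|^2&\le5+4t+2\|z\|^2+4\sqrt2\,\|z\|\\
&\le4t^2+(12+4\sqrt3)t+8+4\sqrt3\le(5+2t)^2 .
\end{aligned}
$$
Since $f(t)=e^tP_tf(0)$, this is the assertion. ∎

*Proof of Theorem 1.* Take $\sigma=1$ and let $\Phi=V-|q|^2/2$. Condition (2) becomes $0\preceq\Gamma-2I\preceq\operatorname{Hess}\Phi$. We approximate by regular pairs that satisfy the same condition.

Let $\Phi_n$ be the supremum of the tangent planes of $\Phi$ at points of the ball $B_{n+1}$. It is convex and Lipschitz, and it equals $\Phi$ on that ball. Let $0\le\chi_n\le1$ be a smooth cutoff supported in $B_{n+1}$ and equal to one on $B_n$. Then $\chi_n(\Gamma-2I)\preceq\operatorname{Hess}\Phi_n$ as distributions. For an even mollifier $j_n$ of radius $1/n$, put
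$$
V_n=|q|^2/2+j_n*\Phi_n,\qquad\Gamma_n=2I+j_n*\big(\chi_n(\Gamma-2I)\big).
$$
These pairs are regular and satisfy (2). The functions $V_n,\nabla V_n,\Gamma_n$ converge locally uniformly to $V,\nabla V,\Gamma$, with locally uniform Lipschitz bounds. Moreover $V_n\ge|q|^2/2+\Phi(0)+\nabla\Phi(0)\cdot q$, so the Gibbs measures converge in total variation.

Let $X^n=(q^n,p^n)$ be the stationary solutions, and let $X$ solve (1) with initial law $\pi$. Use the same Brownian motion, and couple the initial points so that $X_0^n=X_0$ with probability tending to one.

By stationarity, the expectation of $\sup_{u\le t}|q^n_u-q^n_0|$ is at most $t\sqrt d$. While $q^n$ stays in a fixed ball, the coefficients grow at most linearly in $p$, uniformly in $n$. Hence $\sup_{u\le t}|X^n_u|$ is tight. The usual Gronwall estimate, stopped on leaving large balls, now shows that $X$ does not explode and that $X^n_t\to X_t$ in probability. In particular $\pi$ is invariant, and there is no explosion from any $\rho_0\ll\pi$.

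For bounded continuous $\varphi$ and $\psi$, Theorem 9 gives
$$
\big|\operatorname{Cov}(\varphi(X^n_0),\psi(X^n_t))\big|\le(5+2t)e^{-t}\sqrt{\operatorname{Var}\varphi(X_0^n)\operatorname{Var}\psi(X_0^n)} .
$$
This inequality passes to the limit. By density, the norm bound of Theorem 9 holds for $(V,\Gamma)$, and (5) gives (3).

The friction $2\sqrt{\operatorname{Hess}V}$ satisfies (2) with $\sigma=\sqrt\alpha$, because $(\sqrt{\operatorname{Hess}V}-\sigma I)^2\succeq0$. Finally, (4) follows from (5) and (6). ∎

## 4. Comparison with Constant Friction

Throughout this section, $V=V_\varepsilon$ and
$$
\Gamma=s\,(V'')^\theta,\qquad\theta\in\{0,\tfrac12,1\}.
$$
These pairs are regular for small $\varepsilon$. Write $\bar q=q-\mathbb Eq$ and $\bar\Gamma=\mathbb E\Gamma$.

### 4.1. The two slowest modes

**Lemma 10.** *(i) As $(\varepsilon,s)\to(0,s_0)$ with $s_0>0$, we have $\limsup\Lambda\le\operatorname{Re}(s_0-\sqrt{s_0^2-4})$.*

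*(ii) For $(\varepsilon,s)$ near $(0,2)$, the operator $L$ has an invariant plane with a real basis*
$$
e_1=\bar q+\varepsilon\eta_1,\qquad e_2=p+\varepsilon\eta_2,\qquad\eta_i\perp1,q,p,\qquad\|\eta_i\|=O(1).
$$
*The trace $\tau$ and determinant $\delta$ of $-L$ on this plane are continuous in $s$, and*
$$
\Lambda=\tau-\sqrt{(\tau^2-4\delta)_+}. \tag{16}
$$

*Proof.* The map $\Theta u=u\sqrt{d\pi/d\pi_0}$ is unitary from $L^2(\pi)$ to $L^2(\pi_0)$. On $C_c^\infty$,
$$
\hat L:=\Theta L\Theta^{-1}=G_{s_0}+\tfrac\varepsilon2U'(\partial_p^*-\partial_p)-(\Gamma-s_0)\partial_p^*\partial_p .
$$
Work in the complexification of $L^2(\pi_0)$. Let $\|u\|_+^2=\|u\|^2+\|\partial_pu\|^2$, and let $\|\cdot\|_-$ be the dual norm. Then
$$
\|(\hat L-G_{s_0})u\|_-\le C(\varepsilon+|s-s_0|)\|u\|_+ . \tag{17}
$$

Let $Z\subset\mathbb C$ be a set with bounded real parts on which $\mathcal R(z)=(-z-G_{s_0})^{-1}$ is uniformly bounded. For $z=x+iy$, coercivity bounds $R_y=(1-iy-G_{s_0})^{-1}$ from $\|\cdot\|_-$ to $\|\cdot\|_+$, uniformly in $y$. The identity
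$$
\mathcal R(z)=R_y+(1+x)R_y^2+(1+x)^2R_y\mathcal R(z)R_y
$$
gives a bound of the same kind for $\mathcal R(z)$.

When $\varepsilon+|s-s_0|$ is small, (17) therefore yields $\|u\|_+\le C\|(\hat L+z)u\|_-$ on the core, and likewise for the adjoint. So $\hat L+z$ is invertible, and uniformly on $Z$,
$$
\|(\hat L+z)^{-1}-(G_{s_0}+z)^{-1}\|\le C(\varepsilon+|s-s_0|). \tag{18}
$$

For (i), take $Z$ to be a small circle around a slowest nonzero eigenvalue of $-G_{s_0}$. This eigenvalue is isolated, by the chaos decomposition. By (18), the corresponding Riesz projection of $-\hat L$ is nonzero, so $-\hat L$ has spectrum inside the circle.

For (ii), take $s_0=s$. Let $Z$ be the strip $-1\le\operatorname{Re}z\le3/2$ with the open discs of radius $1/4$ around $0$ and $1$ removed. The chaos decomposition bounds $\mathcal R$ on $Z$, uniformly for $s$ near $2$. The two Riesz projections of $-G_s$ are the orthogonal projections onto the constants and onto $\operatorname{span}\{q,p\}$. By (18), those of $-\hat L$ differ from them by $O(\varepsilon)$, and so have ranks one and two.

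Since $U$ grows at most linearly, $\|\Theta\bar q-q\|+\|\Theta p-p\|=O(\varepsilon)$. This gives the stated basis. Continuity in $s$ follows from the resolvent identity and the bounds above.

On the complementary spectral subspace, the resolvent is bounded for $\operatorname{Re}z\le3/2$. Here we use the maximum principle inside the discs and contractivity for $\operatorname{Re}z\le-1$. By Proposition 5, $P_t$ is $O(e^{-3t/2})$ on that subspace. Hence $\Lambda$ is twice the smaller real part of the two eigenvalues near $1$, which is (16). ∎

Let $\zeta=\sum_{n\ge2}b_nH_n$. It is nonzero, because a bounded nonconstant function is not affine. Norms of $\zeta$ and $\zeta'$ are taken in $L^2(\pi_0)$, so $\|\zeta'\|^2=\sum_{n\ge2}nb_n^2<\infty$.

**Proposition 11.** *Put $c=2\theta$ and*
$$
\begin{aligned}
A_\theta&=\sum_{n\ge2}\big[(1-c)^2\mu_n-c(2-c)\big]b_n^2,\\
B_\theta&=\sum_{n\ge2}\big[(1-c)^2\nu_n-2c(1-c)\mu_n+c^2\big]b_n^2 .
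\end{aligned}
$$
*As $(\varepsilon,s)\to(0,2)$,*
$$
2\sqrt\delta=2\omega+\varepsilon^2B_\theta+o(\varepsilon^2),\qquad \tau-2\sqrt\delta=\bar\Gamma-2\omega+\varepsilon^2A_\theta+o(\varepsilon^2). \tag{19}
$$

*Proof.* Define $F$ by $\varepsilon F=V'-\omega^2\bar q+(\Gamma-\bar\Gamma)p$. Since $\mathbb EV'=0$ and $\mathbb E[\bar qV']=1$, we have $F\perp1,q,p$.

The function $(V'-\omega^2\bar q)/\varepsilon$ is the part of $U'$ orthogonal to affine functions. Also $(\Gamma-\bar\Gamma)/\varepsilon\to c\zeta'$ uniformly. Writing $G=G_2$, we get
$$
\Theta F\to F_0:=\zeta+cp\zeta'=(1+cG)\zeta\quad\text{in }L^2(\pi_0).
$$

We have $L\bar q=p$ and $Lp=-\omega^2\bar q-\bar\Gamma p-\varepsilon F$. Pair $Le_i$ with $\bar q$ and with $p$, and use $L^*=JLJ$. With $a_i=\langle\eta_i,JF\rangle$, the result is
$$
Le_1=(1+\varepsilon^2a_1)e_2,\qquad Le_2=-\omega^2e_1-(\bar\Gamma-\varepsilon^2a_2)e_2 .
$$
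Thus $\delta=\omega^2(1+\varepsilon^2a_1)$ and $\tau=\bar\Gamma-\varepsilon^2a_2$. The same equations give, in $L^2$,
$$
L\eta_1=\eta_2+O(\varepsilon),\qquad L\eta_2+\omega^2\eta_1+\bar\Gamma\eta_2=F+O(\varepsilon).
$$

Let $(\eta_1^0,\eta_2^0)$ be any weak limit point of $(\Theta\eta_1,\Theta\eta_2)$. Both components are orthogonal to $1,q,p$. Testing against the core $C_c^\infty$ gives $\eta_2^0=G\eta_1^0$ and $(G+1)^2\eta_1^0=F_0$. On $\{1,q,p\}^\perp$, the operator
$$
R=(-G-1)^{-1}=\int_0^\infty e^te^{tG}\,dt
$$
is bounded. So $\eta_1^0=R^2F_0$ and $\eta^0_2=-(R+R^2)F_0$. It follows that $a_1\to B$ and $a_2\to-A-B$, where
$$
A=\langle JF_0,RF_0\rangle_{\pi_0},\qquad B=\langle JF_0,R^2F_0\rangle_{\pi_0}.
$$

Now $JF_0=(1+cG^*)\zeta$, $(1+cG)R=(1-c)R-c$, and $\langle G\zeta,\zeta\rangle_{\pi_0}=0$. Hence
$$
A=(1-c)^2\langle\zeta,R\zeta\rangle_{\pi_0}-c(2-c)\|\zeta\|^2,\qquad B=\big\langle\zeta,((1-c)R-c)^2\zeta\big\rangle_{\pi_0}.
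$$
By (7), $\langle\zeta,R\zeta\rangle_{\pi_0}=\sum\mu_nb_n^2$ and $\langle\zeta,R^2\zeta\rangle_{\pi_0}=\sum\nu_nb_n^2$. So $A=A_\theta$ and $B=B_\theta$. Since $\omega\to1$, (19) follows. ∎

### 4.2. Optimization over all constant frictions

Lemma 10 covers compact ranges of $s$. Very large and very small frictions need separate arguments.

**Lemma 12.** *For all sufficiently small $\varepsilon$, we have $\Lambda(V_\varepsilon,s)\le1$ whenever $s\ge3$ or $0<s\le1/5$.*

*Proof.* Suppose that $\Lambda>1$.

First let $s\ge3$, and take $g=p+(s-\frac12)\bar q$. Then $(L+\frac12)g=\frac12(s-\frac12)\bar q-V'$, and
$$
\mathcal E_{1/2}(g)=\mathbb EV''-\tfrac12\big(s-\tfrac12\big)\le\mathbb EV''-\tfrac54<0 .
$$
But $e^{t/2}P_tg\to0$ in the graph norm, so $\mathcal E_{1/2}(e^{t/2}P_tg)\to0$. This contradicts Lemma 6.

Now let $s\le1/5$. Put $\ell=6s/5\le0.24$ and $\alpha=\inf V''$. For small $\varepsilon$ we have $10\ell^2\le\alpha$. Let $E$ be the energy $V+p^2/2$ minus its mean, and set
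$$
v=(L+\ell)E=\ell E+s(1-p^2).
$$
This function is even in $p$, and $\|\Pi_0v\|^2=\ell^2\operatorname{Var}V$.

For $0\le x\le\ell$, the operator $L+x$ is invertible on $L^2_0$. Put $u=(L+x)^{-1}v$ and $\psi(x)=\langle v,u\rangle$. Since $(L^*+x)^{-1}v=Ju$,
$$
\psi=x\|u\|^2-s\|\partial_pu\|^2,\qquad\psi'=-\langle Ju,u\rangle .
$$
Let $u_1$ be the component of $u$ of degree one in $p$. Because $\frac53x\le2s$, the odd degrees $n\ge3$ contribute nonpositively in
$$
\tfrac23\psi+x\psi'=-\tfrac x3\|u_e\|^2+\tfrac{5x}3\|u_o\|^2-\tfrac{2s}3\|\partial_pu\|^2\le-\tfrac x3\|\Pi_0u\|^2+\tfrac{5x}3\|u_1\|^2 .
$$

In one dimension, $u_1=\Pi_1u$. Indeed, a function of $q$ orthogonal to all derivatives of test functions is a multiple of $e^V$, and $e^V\notin L^2(\pi)$. So (8) gives
$$
\alpha\|u_1\|^2\le\|\Pi_0Lu\|^2\le2\|\Pi_0v\|^2+2x^2\|\Pi_0u\|^2 .
$$
Since $10x^2\le\alpha$, we obtain $(x^{2/3}\psi)'\le\frac{10}{3\alpha}x^{2/3}\|\Pi_0v\|^2$. Integration over $[0,\ell]$ yields
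$$
\psi(\ell)\le2\ell^3\alpha^{-1}\operatorname{Var}V .
$$
On the other hand, $u=E$ at $x=\ell$, so $\psi(\ell)=\ell(\operatorname{Var}V+\frac12)-s=\ell(\operatorname{Var}V-\frac13)$. Hence
$$
\operatorname{Var}V-\tfrac13\le0.12\,\alpha^{-1}\operatorname{Var}V.
$$
This fails for small $\varepsilon$, because $\operatorname{Var}V\to\frac12$ and $\alpha\to1$. ∎

*Proof of Theorem 2.* (a) Take first $\theta=\frac12$ and $s=2$, so that $B_{1/2}=-A_{1/2}=\|\zeta\|^2$. We have
$$
\mathbb EV''=\|V'\|^2=\omega^2+\varepsilon^2\|\zeta\|^2+o(\varepsilon^2),\qquad\operatorname{Var}\sqrt{V''}=\tfrac14\varepsilon^2\|\zeta'\|^2+o(\varepsilon^2).
$$
Therefore $\bar\Gamma=2\omega+\varepsilon^2(\|\zeta\|^2-\frac14\|\zeta'\|^2)+o(\varepsilon^2)$. By (19), $\tau<2\sqrt\delta$ for small $\varepsilon$. Thus $\Lambda=\tau=\bar\Gamma+o(\varepsilon^2)$, which is the first expansion.

For any $\theta$, (16) gives $\Lambda\le2\sqrt\delta$, with equality when $\tau=2\sqrt\delta$. By (19) and the intermediate value theorem, equality occurs at some $s=s_\varepsilon^{(\theta)}\to2$. Taking $s_\varepsilon=s_\varepsilon^{(1)}$ proves the third expansion.

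For $\theta=0$, Lemmas 10(i) and 12 and compactness show that any sequence of constant frictions with $\liminf\Lambda\ge2$ tends to $2$. So the supremum over all $s>0$ is $2\omega+\varepsilon^2B_0+o(\varepsilon^2)$. This is the second expansion.

The strict ordering follows from $\zeta\ne0$, $\mu_n>0$ and $\nu_n>(n-1)^{-2}\ge1-n/4$.

(b) The coordinates evolve independently. With the square-root friction, the $i$th Gaussian coordinate has rate $2v_i>2$. The full rate is therefore the first rate in (a).

With constant friction $s$ near $2$, the Gaussian coordinates have rate $s$, and the full rate is $\min\{\Lambda(V_\varepsilon,s),s\}$. By (19),
$$
s_\varepsilon^{(0)}=2\omega-\varepsilon^2A_0+o(\varepsilon^2)<\Lambda\big(V_\varepsilon,s_\varepsilon^{(0)}\big).
$$
So the supremum over $s$ is at least $s_\varepsilon^{(0)}$.

Suppose that, along a sequence $\varepsilon\to0$, some constant friction $s$ gives a rate above $s_\varepsilon^{(0)}+c_0\varepsilon^2$, with $c_0>0$ fixed. Then $s\to2$ and $s\ge s^{(0)}_\varepsilon+c_0\varepsilon^2$. By (19), $\tau-2\sqrt\delta\ge c_0\varepsilon^2/2$ eventually. Hence, for some $c_1>0$ and all small $\varepsilon$ in the sequence,
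$$
\Lambda(V_\varepsilon,s)=\frac{4\delta}{\tau+\sqrt{\tau^2-4\delta}}\le2\sqrt\delta-c_1\varepsilon<s_\varepsilon^{(0)},
$$
a contradiction. The supremum is thus $2\omega-\varepsilon^2\sum\mu_nb_n^2+o(\varepsilon^2)$, and subtraction gives the formula.

For $U'=\sin(aq)$, we have $b_n^2=e^{-a^2}a^{2n}/n!$ for odd $n$, and $b_n=0$ for even $n$. As $a\to0$, the term $n=3$ dominates, and its coefficient $\mu_3+\frac14$ is positive. As $a\to\infty$, we have $\sum nb_n^2\to\infty$, whereas $\sum b_n^2\le1$ and $\mu_n\le\mu_2=5$. The sum is then negative. ∎

The acceleration in part (a) extends to higher dimensions.

**Corollary 13.** *Let $V=V_\varepsilon(q_1)+\tilde V(q_2,\dots,q_d)$, where $\operatorname{Hess}\tilde V\succeq\alpha' I$ is locally Lipschitz and $\alpha'>1$. For small $\varepsilon$, depending only on $U$ and $\alpha'$, the friction*
$$
\Gamma=\operatorname{diag}\Big(s_\varepsilon V_\varepsilon'',\ 2\sqrt{\operatorname{Hess}\tilde V}\Big)
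$$
*satisfies $\Lambda(V,\Gamma)>\sup_{s>0}\Lambda(V,sI)$.*

*Proof.* By Theorem 1, the second block has rate at least $2\sqrt{\alpha'}>2$. So $\Lambda(V,\Gamma)=\Lambda(V_\varepsilon,s_\varepsilon V_\varepsilon'')$ for small $\varepsilon$. Since $\Lambda(V,sI)\le\Lambda(V_\varepsilon,s)$, the claim follows from Theorem 2(a). ∎
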